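# Can a small ripple in the threshold make every smooth model auditable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An audit is manipulation-proof if all the models consistent with its answers have nearly the same demographic parity. Earlier work suggests that, for expressive models, choosing the queries carefully does no better than sampling them at random. We show that this obstruction is unstable.

Take any architecture with $W$ bounded weights and analytic operations, such as a GELU network or a softmax transformer. Add to its decision threshold a public random polynomial of amplitude $\eta$. The platform may pick its weights after seeing this *ripple*. For every model that is not nearly constant, binary search on $2W+2$ segments then guarantees a tolerance $\epsilon$ with $O(\log(1/\epsilon)+\log(1/\eta))$ label queries. In high input dimension, the leading term is $(1+o(1))W\log_2(1/\epsilon)$, which is optimal up to a factor of two. Random sampling needs $\Omega(1/\epsilon)$ queries, and so does every audit if the ripple is removed. Small ReLU networks and trees remain polynomially hard even with the ripple.

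## I. Introduction

An audit only observes the answers to its own queries. Once it is over, a platform can deploy any other model that gives the same answers. Yan and Zhang [2] therefore asked for audits that leave no room for such a replacement to change the measured property.

Godinot, Le Merrer, Trédan, Penzo and Taïani [1] asked whether aiming the queries is worth the effort on realistic models. They proved that it is not when the model class can fit every labeling of the input space. They also observed that manipulability grows with capacity, and that a platform loses little accuracy by choosing a model that exhausts the auditor.

**Threat model.** We keep the game of [1], with the membership queries of [2].

- *The auditor* knows the hypothesis class. It may adaptively query any input and sees only binary decisions.
- *The platform* knows the audit algorithm and serves any model of the class. It may later switch to any model of the class that agrees on the queries.

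**Problem.** Exponential gains over random sampling are known for linear classifiers [2]. For smooth nonlinear classes, they are known at targets that satisfy non-degeneracy conditions [9], [10]. Such conditions do not protect an auditor, because the platform chooses the target. Two idle neurons are enough to force $\Omega(1/\epsilon)$ queries (Theorem 4). We look for an exponential gain that holds for deep networks and for weights chosen by an adversary.

**Contributions.**

1. We prove that almost every small polynomial perturbation of the threshold gives such a gain, for every analytic architecture with bounded weights (Theorem 2). The cost is logarithmic in both the tolerance and the size of the perturbation. At any tolerance, $4W+4$ of the answers already carry the whole guarantee.
2. Theorem 2 contains a constant that we do not bound. We give explicit budgets for quantized weights (Theorem 1) and for a sinusoidal ripple (Theorem 3).
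3. We show that the gain is lost if we drop adaptivity, the ripple, analyticity or the bound on the weights (Theorem 4). As $\epsilon\to0$, a tree with four leaves is thus exponentially harder to audit than a rippled smooth network of any fixed size.

## II. Manipulation-proof audits of scoring models

### A. Notations

Let $\mathcal X=[0,1]^d$ with $d\ge2$. A *population* is a pair of distributions $P_0,P_1$ on $\mathcal X$, one for each value of the sensitive attribute. Unless stated otherwise, both have densities bounded by $B\ge1$. The demographic parity of a classifier $h$ is
$$\mu(h)=P_1(h=1)-P_0(h=1).$$

For a finite audit set $S\subset\mathbb R^d$, the version space $\mathcal H(h,S)$ consists of the models of $\mathcal H$ that agree with $h$ on $S$. Its diameter is
$$\operatorname{diam}_\mu\mathcal H(h,S)=\sup_{h',h''\in\mathcal H(h,S)}|\mu(h')-\mu(h'')|.$$
An audit *reaches tolerance* $\epsilon$ if this diameter is at most $\epsilon$. The parity of any consistent model is then an $\epsilon$-accurate estimate, before and after manipulation.

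If every consistent model agrees with $h$ on $\mathcal X\setminus E$, then
$$\operatorname{diam}_\mu\mathcal H(h,S)\le P_0(E)+P_1(E)\le 2B\operatorname{vol}(E).\tag{1}$$
This bound holds for all sensitive attributes at once, as long as their group densities are at most $B$.

### B. What is a ripple?

**Definition 1 (Smooth architecture).** A smooth architecture is a real-analytic function $f:\mathbb R^d\times\mathbb R^W\to\mathbb R$ together with a weight box $\Theta=[-R,R]^W$, $R\ge1$. We call $f_\theta=f(\cdot,\theta)$ the *score*.

This covers networks of any depth built from affine maps, products, tanh, GELU, SiLU, softplus, softmax attention and layer normalization with a positive stabilizer. We make no identifiability assumption.

**Definition 2 (Ripple).** A ripple is a public function $\psi:\mathbb R^d\to\mathbb R$ that does not depend on the weights. It defines the class
$$\mathcal H^\psi=\{h_\theta=\mathbf 1[f_\theta>\psi]:\theta\in\Theta\}.$$

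The usual class is $\mathcal H^0$. A ripple of amplitude $\eta$ only changes decisions whose score is within $\eta$ of zero. In particular, a labeling of a finite sample that is realized with nonzero scores is still realized when $\eta$ is small.

### C. Comparing audit algorithms

Table I summarizes the worst-case budgets that we obtain for a fixed architecture.

| Scores | Ripple | Audit | Queries |
|---|---|---|---|
| smooth | generic, amplitude $\eta$ | adaptive | $O(\log\frac1\epsilon+\log\frac1\eta)$ |
| smooth | generic or none | random or non-adaptive | $\Omega(1/\epsilon)$ |
| tanh, 3 neurons | none | any | $\Omega(1/\epsilon)$ |
| ReLU, 4 neurons | small | any | $\Omega(1/\sqrt\epsilon)$ |
| tree, 4 leaves | small | any | $\Omega(1/\epsilon)$ |

*Table I. Queries needed to reach tolerance $\epsilon$.*

## III. The exponential advantage of aimed audits

### A. Classes with finitely many weight vectors

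A platform hides a manipulation by keeping the visible part of its decision boundary in place while changing decisions elsewhere. The finite case shows how moving the threshold prevents this.

**Theorem 1 (One segment is enough).** *Restrict a smooth architecture to at most $2^K$ weight vectors. For almost every pair of inputs $a,b$ and all but finitely many constant ripples, every model with $h(a)\neq h(b)$ can be audited to tolerance $0$ with $K+2$ queries.*

*Proof.* For almost every $a$, distinct scores take distinct values at $a$. By analyticity, two of them then coincide at only finitely many points of $[a,b]$. Choose the constant $\psi$ different from all their values at these points.

Query $a$ and $b$, and let $V$ be the set of distinct consistent scores. Each equals $\psi$ at finitely many points of $[a,b]$, and no two do so at the same point. Along the segment, the number of members of $V$ that answer $1$ therefore moves between $0$ and $|V|$ in steps of at most one. Some query splits $V$ into parts of sizes $\lfloor |V|/2\rfloor$ and $\lceil |V|/2\rceil$. After $K$ such queries, one score remains. ∎

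This argument does not control the precision of the queries, and it fails for real weights. We now address both points.

### B. Classes with real weights

Let $k=2W+2$. Fix an odd integer $N\ge4W+d+4$, and let $\mathcal G$ be the space of polynomials on $\mathbb R^d$ of degree at most $N$. We use the ripple $\psi=\eta g$ with $g\in\mathcal G$, and we write $F_\theta=f_\theta-\eta g$.

> **Algorithm 1: a bisection audit.**
> *Input:* a finite pool $\Pi\subset\mathbb R^d$ and a resolution $n$.
> 1. Query $\Pi$. Select $k$ points $a_i$ labeled $0$ and $k$ points $b_i$ labeled $1$.
> 2. Cut each segment $[a_i,b_i]$ into $n$ equal closed cells.
> 3. On each segment, find by binary search a cell whose endpoints have different labels.

We say that a model *splits the pool* if step 1 is possible. The first lemma shows that the final cells determine the score everywhere, even far from the boundary.

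**Lemma 1 (Labels pin the scores).** *For almost every $g\in\mathcal G$ and almost every choice of the $k$ segments, there is a constant $C$ with the following property. Let $\eta\in(0,\frac12]$, $n\ge1$ and $\theta,\theta'\in\Theta$. If each segment has a cell containing a zero of $F_\theta$ and a zero of $F_{\theta'}$, then*
$$\max_{\mathcal X}|f_\theta-f_{\theta'}|\le\eta^{-C}/n.$$

*Proof sketch.* We normalize the differences $f_{\theta'}-f_\theta$ and add all their limits. The result is a compact family of nonzero analytic functions, of dimension at most $2W$. Asking one of them to vanish where the rippled boundary crosses a segment imposes one condition on the ripple and the segment. With $\eta$ there are only $2W+1$ free parameters, so generically $k$ such conditions cannot all hold. Compactness turns this into a linear bound. The complete proof is in Appendix B.

Close scores could still give different decisions if the platform kept many individuals near the threshold. The second lemma rules this out. Set
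$$\gamma=\max\Big\{\frac1{8W+8},\ 1-(W+1)\,2^{1-\lfloor\sqrt d\rfloor}\Big\}.$$
When $W$ is polynomial in $d$, we have $\gamma\to1$ as $d\to\infty$.

**Lemma 2 (No crowd at the threshold).** *For almost every $g\in\mathcal G$, there is a constant $C$ such that, for all $\theta\in\Theta$, $\eta\in(0,1]$ and $t>0$,*
$$\operatorname{vol}\{x\in\mathcal X:|F_\theta(x)|\le t\}\le C\,t^\gamma/\eta.$$

*Proof sketch.* We draw $g$ with Gaussian coefficients and bound a high moment of this volume. The resulting tail bound survives a union bound over a grid of weights. The complete proof is in Appendix C.

### C. Putting the pieces together: smoothness and auditability

**Theorem 2 (Aiming pays).** *Fix a smooth architecture and a pool size. For almost every $g\in\mathcal G$ and almost every pool $\Pi$, there is a constant $C$ with the following property.*

*For all $\eta\in(0,\frac12]$, $\epsilon\in(0,1)$ and $B\ge1$, Algorithm 1, with a suitable resolution and suitable split points, reaches tolerance $\epsilon$ in $\mathcal H^{\eta g}$ for **every** model that splits the pool. It makes at most*
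$$\frac W\gamma\,\log_2\frac B\epsilon+C\log_2\frac1\eta$$
*queries. With plain midpoint bisection, the same holds with $2W+2$ in place of $W$.*

*Proof sketch.* Lemma 1 confines all disagreements to a band $|F_\theta|\le\eta^{-C}/n$, and Lemma 2 bounds its volume. Only $O(n^W)$ of the $n^k$ tuples of cells can occur, which lowers the coefficient from $k$ to $W$. The complete proof is in Appendix D.

The dependence on $\eta$ is important. The amplitude may be any fixed power of $\epsilon$, far below what the audit tolerates, and the budget remains $O(\log(1/\epsilon))$. The midpoint version also selects its queries without training any surrogate model, so it avoids the computational cost discussed in [1].

**Corollary 1.** *For almost every $g\in\mathcal G$, the following hold.*

1. *For each $p>0$, one pool $\Pi\subset\mathcal X$ satisfies Theorem 2 and is split, for all $\eta$, by every model that gives each label to a fraction at least $p$ of $\mathcal X$.*
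2. *Suppose that $|f_\theta(x)|=O(1+|x|^{N-1})$ uniformly on $\Theta$. For fixed $\eta$, every model of $\mathcal H^{\eta g}$, without exception, can be audited with $(W/\gamma)\log_2(B/\epsilon)+O(1)$ queries.*
3. *In Theorem 2, the $4W+4$ endpoints of the final cells reach tolerance $\epsilon$ on their own.*
4. *Let each group consist of $m\ge2$ individuals drawn independently from a density bounded by $B$. With probability at least $1-1/m$, every model that splits the pool can be audited to tolerance $0$ on this finite population with $O(\log(mB/\eta))$ queries.*

### D. An explicit ripple with explicit constants

The constant of Theorem 2 comes from compactness, and a generic polynomial is expensive to evaluate. A ripple designed for a given tolerance avoids both drawbacks.

In this subsection, $\Theta$ may be any subset of $[-R,R]^W$. Fix $L,M\ge1$ and $\tau\in(0,1]$ such that:

- $f$ is $L$-Lipschitz on $\mathcal X\times\Theta$ for the maximum norm;
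- for all $a,b\in\mathcal X$ and $\theta\in\Theta$, the function $t\mapsto f_\theta((1-t)a+tb)$ extends holomorphically to the $\tau$-neighborhood of $[0,1]$, with modulus at most $M$.

Every smooth architecture admits such constants.

**Theorem 3 (A sine wave).** *Let $\eta\in(0,\frac12]$ and $\epsilon\in(0,1)$. There is a frequency $\omega$ for which the ripple $\psi(x)=\eta\sin(\omega x_1)$ has the following property. Given two inputs $x^\pm\in\mathcal X$, one deterministic audit reaches tolerance $\epsilon$ for every $\theta$ with $f_\theta(x^-)\le-\eta$ and $f_\theta(x^+)\ge\eta$. It makes at most*
$$e^{O(1/\tau)}\;W\,d^2\,\log^4\frac{2dBLMR}{\epsilon\eta}$$
*queries, where the implied constant is absolute.*

*Proof sketch.* A tiny change of $x_1$ lets the auditor compare the score with any level in $[-\eta,\eta]$. It can therefore read scores near the boundary. Analytic continuation carries this information to all of $\mathcal X$. The complete proof is in Appendix E.

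## IV. Which models remain hard to audit?

We now show that each ingredient of Theorem 2 is needed. In parts 2 and 3, the bound holds for every audit set. It therefore applies even to an auditor who reads the served weights before choosing its queries.

**Theorem 4 (Limits).**

1. *(No adaptivity.) Suppose that $\mu$ takes every value in an interval of length $\nu$ as the output bias varies. For every non-adaptive audit with $s$ queries, randomized or not, some model has expected diameter at least $\nu/(4(s+1))$.*
2. *(No ripple.) Consider tanh networks with three hidden neurons, $R\ge1$ and $\psi=0$. There are a population and a model for which every $s$ queries leave a diameter of at least $1/(s+1)$.*
3. *(No analyticity, or no weight bound.) On $\mathcal X$, let $|\psi|\le\frac18$ and let $\psi$ be $1$-Lipschitz in $x_1$. There are a population and a model for which every $s$ queries leave a diameter of at least:*
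   - *$1/(16(s+1)^2)$, for ReLU networks with four hidden neurons and $R\ge2$;*
   - *$1/(4(s+1))$, for trees with four leaves and scores $\pm1$;*
   - *$1/(4(s+1))$, for tanh networks with three hidden neurons and unbounded weights.*
4. *(Leading constant.) There are a smooth architecture with $W=d$ and a population such that, for each $g$ and all small $\eta$, every deterministic audit needs $\frac W2\log_2(1/\epsilon)-O(1)$ queries on some model.*

The proof is in Appendix F. In parts 2 to 4, we have $B=2$, and the served models give each label to at least a quarter of $\mathcal X$. In part 4, $\gamma\to1$ as $d$ grows. The coefficient $W/\gamma$ of Theorem 2 therefore cannot be improved in general by more than a factor $2+o(1)$.

## V. Related work

**Robust auditing.** The framework is due to Yan and Zhang [2], and our question comes from Godinot et al. [1]. Later papers prove further limits on audits under model updates [3], [4]. Others give the auditor more power, through a prior on the task [5], hidden queries [6] or explanations [7]. We keep visible queries and binary answers, and we perturb the class slightly.

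**Active learning and teaching.** Hiding a thin interval between queries is a classical obstruction [8], and parts 2 and 3 of Theorem 4 adapt it. Friedman [9] and Mahalanabis [10] bound the disagreement coefficient at non-degenerate targets of smooth classes. Balcan, Hanneke and Vaughan [11] obtain target-dependent gains that the learner cannot always verify. Theorem 2 is uniform in the target. Wang and Dughmi [12] study when membership queries allow exponential rates in a given class. The proof of Theorem 1 is a case of generalized binary search [13]. Teaching sets for kernel perceptrons appear in [14].

**Dithering and identifiability.** Recovering a signal from its crossings with a known function is an old idea. Bar-David [15] used it for band-limited signals, and Cvetković, Daubechies and Logan [16] obtained exponential accuracy in that setting. Theorem 3 carries this idea over to audits.

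The closest precedent for Lemma 1 is Sontag's theorem [17]: $2W+1$ generic exact *real-valued* outputs identify any member of an analytic family. Grohs and Trödler [18] study stable sampling for tanh networks. Lemma 1 uses labels only, and its error bound is linear, including at singular weights.

Our proofs borrow polynomial perturbations from embedding theory [19], the Bautin ideal [20], the moment method for Gaussian local times [21] and Fredman's weighted search [22].

## VI. Conclusion and discussions

For analytic architectures with bounded weights, the $1/\epsilon$ barrier to manipulation-proof auditing disappears under a generic perturbation of the threshold, however the platform picks its weights. Trees and ReLU networks remain hard because their scores can change on one region while staying exactly the same elsewhere. Capacity alone therefore does not decide which models are harder to audit.

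The result has limits. The budget is at least of the order of the number of weights, so the impossibility theorem of [1] is not contradicted. The audit needs synthetic real-valued inputs and high numerical precision. We do not bound the constant in Theorem 2, and the factor $e^{O(1/\tau)}$ in Theorem 3 is large for sharp networks. As in [1] and [2], we assume that the platform stays in its declared class. Whether the overhead is polynomial for standard networks of fixed depth remains open.

## Appendix

### A. Facts from analytic geometry

We call a set or a map *tame* if it is globally subanalytic. This means that it has a first-order definition over the reals, using polynomials and analytic functions restricted to compact boxes. We use the following facts [23]–[25].

- **(F1)** Closures and images of tame sets under tame maps are tame, and these operations do not increase dimension. The dimension of a tame set is at most that of its image plus the largest dimension of a fiber. A tame set of less than full dimension has measure zero.
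- **(F2)** If $m:[0,1]\to[0,\infty)$ is continuous, tame and positive on $(0,1]$, then $m(\eta)\ge\eta^C$ on $(0,\frac12]$ for some $C$. This is Łojasiewicz's inequality.
- **(F3)** In a tame family of subsets of $[0,1]^k$ of dimension at most $W$, each set meets at most $Cn^W$ cells of the grid of side $1/n$. The constant depends only on the family.
- **(F4)** A tame family of sets has finite VC dimension.
- **(F5)** The ring of real-analytic germs along a compact box, or at a point, is Noetherian.

Constants named $C$ may change from line to line.

### B. Proof of Lemma 1

We may assume that the scores are not all equal. For $p=(\theta,\theta')\in\Theta^2$, write $\Delta(x,p)=f_{\theta'}(x)-f_\theta(x)$.

**Step 1: Find finitely many generators.** By (F5), the ideal generated along $\Theta^2$ by all the functions $\Delta(x,\cdot)$ is generated by finitely many of them. Call these $c_i=\Delta(z_i,\cdot)$, and let $c=(c_i)_i$. In particular, $c(p)=0$ implies $\Delta(\cdot,p)\equiv0$.

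We claim that near each $(x_0,p_0)\in\mathbb R^d\times\Theta^2$ there are analytic functions $\varphi_i$ with
$$\Delta(x,p)=\sum_i\varphi_i(x,p)\,c_i(p).\tag{2}$$

Let $J$ be the ideal generated by the $c_i$ among germs at $p_0$. For each $j$, the $j$-jets of the elements of $J$ form a linear subspace of a finite-dimensional space, hence a closed set. Each derivative $\partial_x^\alpha\Delta(x_0,\cdot)$ is a limit of finite differences in $x$. These differences belong to $J$, and their $j$-jets at $p_0$ converge. So the derivative has the same $j$-jet as an element of $J$.

Now expand $\Delta$ in powers of $x-x_0$. We find that $\Delta\in(c_i)_i+\mathfrak m^j$ for every $j$, where $\mathfrak m$ is the maximal ideal of germs at $(x_0,p_0)$. In a Noetherian local ring, Krull's intersection theorem gives $\bigcap_j(I+\mathfrak m^j)=I$ for every ideal $I$. This proves (2).

**Step 2: Compactify the differences.** Let $\Xi$ be the closure of
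$$\{(p,\ c(p)/|c(p)|):p\in\Theta^2,\ c(p)\ne0\}.$$
It is compact and tame, and its dimension is at most $2W$. For $\xi=(p,v)\in\Xi$, let $\theta(\xi)$ be the first component of $p$, and define locally
$$U(x,\xi)=\sum_i\varphi_i(x,p)\,v_i.$$

On the dense subset where $c(p)\neq0$, this equals $\Delta(x,p)/|c(p)|$. The local definitions therefore agree. The function $U$ is continuous, and it is analytic in $x$. A finite cover shows that it is tame on $Q\times\Xi$ for every cube $Q$.

By continuity, $U(z_i,\xi)=v_i$. Since $|v|=1$, the function $U(\cdot,\xi)$ is never identically zero. Its zero set in $Q$ thus has dimension at most $d-1$.

**Step 3: Count dimensions.** Call $(g,a_1,b_1,\dots,a_k,b_k)$ *bad* if there are $\xi\in\Xi$, $\eta\in(0,1]$ and points $x_i\in[a_i,b_i]$ such that
$$U(x_i,\xi)=0\quad\text{and}\quad f_{\theta(\xi)}(x_i)=\eta g(x_i)\qquad\text{for all }i\le k.\tag{3}$$

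Fix a cube $Q$ containing the endpoints, and let $D=\dim\mathcal G$. Consider the tame set of all solutions $(\xi,\eta,(x_i),g,(a_i,b_i))$ of (3) in which the $x_i$ take exactly $j$ distinct values. We bound its dimension by choosing the variables in order.

- The pair $(\xi,\eta)$ contributes at most $2W+1$.
- The points contribute at most $j(d-1)$, by Step 2.
- The polynomial contributes $D-j$. Indeed, $N\ge k-1$, so evaluations at $j\le k$ distinct points are linearly independent.
- Each segment contributes at most $d+1$. Indeed, $a_i=x_i-tw$ and $b_i=x_i+(1-t)w$ for some $(t,w)\in[0,1]\times\mathbb R^d$.

Since $d\ge2$ and $j\le k=2W+2$, the total is at most
$$2W+1+D+j(d-2)+k(d+1)\le D+2dk-1.$$
The space of all $(g,(a_i,b_i)_i)$ has dimension $D+2dk$. By (F1) and a countable union over $j$ and $Q$, the bad choices form a null set.

**Step 4: Conclude.** Fix a choice that is not bad, and set
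$$m(\eta)=\min_{\xi\in\Xi,\ x_i\in[a_i,b_i]}\ \sum_{i=1}^k\Big(|U(x_i,\xi)|+|f_{\theta(\xi)}(x_i)-\eta g(x_i)|\Big).$$
This function is continuous and tame on $[0,1]$. It is positive for $\eta>0$, by compactness. By (F2), $m(\eta)\ge\eta^C$ on $(0,\frac12]$.

Let $\theta,\theta'$ satisfy the hypothesis of the lemma, with $f_\theta\ne f_{\theta'}$. Put $p=(\theta,\theta')$ and $\xi=(p,c(p)/|c(p)|)$. Let $x_i$ be a zero of $F_\theta$ in the common cell of segment $i$.

The functions $F_{\theta'}$ are uniformly Lipschitz on the segments, and $F_{\theta'}$ vanishes in the same cell. Hence
$$|c(p)|\,|U(x_i,\xi)|=|\Delta(x_i,p)|=|F_{\theta'}(x_i)|\le C/n.$$
Summing over $i$ gives $|c(p)|\,m(\eta)\le kC/n$. Finally, $\Delta(\cdot,p)=|c(p)|\,U(\cdot,\xi)$, and $U$ is bounded on $\mathcal X\times\Xi$. Since $\eta\le\frac12$, all constant factors can be absorbed into $\eta^{-C}$. ∎

### C. Proof of Lemma 2

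**Step 1: Choose blocks of variables.** We use $b$ disjoint blocks of coordinates and a degree $\kappa\le N$. Let $q$ be the dimension of the space of polynomials of degree at most $\kappa$ in one block, and let $\beta=\min(1,b/\kappa)$.

- If $\gamma=1/(8W+8)$, take one block of two coordinates and $\kappa=4W+4$. Then $q>\kappa^2/2$ and $\beta-\gamma=1/(2\kappa)$.
- Otherwise, take $b=\lfloor\sqrt d\rfloor\ge2$ blocks of $b$ coordinates and $\kappa=b-1$. Then $\beta=1$ and $q=\binom{2b-1}{b-1}>2^{b-1}$.

In both cases, $b\ne\kappa$ and
$$(\beta-\gamma)\,q>W+1.\tag{4}$$

**Step 2: Bound a moment.** Give $g$ independent standard Gaussian coefficients. Fix $x_1,\dots,x_{j-1}$, with $j\le q$. Given the values of $g$ at these points, $g(x)$ is Gaussian with standard deviation
$$\lambda_j(x)=\max\{|P(x)|:P\in\mathcal G,\ \|P\|=1,\ P(x_1)=\dots=P(x_{j-1})=0\},$$
where $\|P\|$ is the Euclidean norm of the coefficients.

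Since $j-1<q$, each block carries a polynomial $P$ of norm one and degree at most $\kappa$ that vanishes at these points. The multivariate Remez inequality [26] gives $\operatorname{vol}\{x\in\mathcal X:|P(x)|\le y\}\le Cy^{1/\kappa}$, uniformly over such polynomials. The blocks are disjoint, so $\operatorname{vol}\{\lambda_j\le y\}\le Cy^{b/\kappa}$. As $b\neq\kappa$, it follows that
$$\int_{\mathcal X}\min\Big(1,\frac y{\lambda_j(x)}\Big)dx\le\int_0^1\min\big(1,C(y/u)^{b/\kappa}\big)\,du\le Cy^\beta.$$

Let $\phi$ be any fixed continuous function. By successive conditioning, the probability that $|\phi-g|\le y$ at all of $x_1,\dots,x_q$ is at most $\prod_j\min(1,y/\lambda_j(x_j))$. Integrating over $x_q$, then $x_{q-1}$, and so on, we obtain
$$\mathbb E\big[\operatorname{vol}\{|\phi-g|\le y\}^q\big]\le Cy^{\beta q},\tag{5}$$
where $C$ does not depend on $\phi$.

**Step 3: Take a union bound.** Fix an integer $A$. For $t=2^{-i}$, consider the pairs $(\bar\theta,\bar\eta)$ where $\bar\theta$ lies in a grid of mesh $t$ in $\Theta$ and $\bar\eta\in\{t,2t,\dots,1\}$. There are $O(t^{-W-1})$ of them.

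Apply (5) with $\phi=f_{\bar\theta}/\bar\eta$ and $y=At/\bar\eta$. Since $\beta\le1$, Markov's inequality gives
$$\Pr\big(\operatorname{vol}\{|f_{\bar\theta}-\bar\eta g|\le At\}>t^\gamma/\bar\eta\big)\le C_A\,t^{(\beta-\gamma)q}.$$
By (4), these probabilities are summable over all pairs and all $i$. By the Borel–Cantelli lemma, almost surely and for every $A$, only finitely many of these events occur.

**Step 4: Conclude.** Fix such a $g$. Given $(\theta,\eta)$, round $\theta$ to the grid and round $\eta$ upwards. This changes $F_\theta$ by at most $(A-1)t$ on $\mathcal X$, for some $A$ that depends only on $f$ and $g$. Hence $\operatorname{vol}\{|F_\theta|\le t\}\le t^\gamma/\eta$ for all small dyadic $t$, uniformly in $(\theta,\eta)$. Enlarging the constant extends the bound to all $t>0$. ∎

### D. Proofs of Theorem 2 and Corollary 1

**Step 1: Bound the diameter.** A pool offers finitely many choices of segments. For almost every $g$ and $\Pi$, Lemma 1 therefore holds for all of them with one constant, and Lemma 2 holds too.

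Let $\theta$ be the served weights, and let $\theta'$ be consistent with the audit. Both models give different labels to the endpoints of each final cell, so $F_\theta$ and $F_{\theta'}$ both vanish in it. By Lemma 1, the two models agree on $\mathcal X$ outside
$$E=\{x\in\mathcal X:|F_\theta(x)|\le\eta^{-C}/n\}.$$
By Lemma 2, we have $2B\operatorname{vol}(E)\le\epsilon$ when $n=\lceil(B/\epsilon)^{1/\gamma}\eta^{-C'}\rceil$ and $C'$ is a large enough constant. Inequality (1) gives the tolerance. Midpoint bisection uses at most $|\Pi|+k\lceil\log_2n\rceil$ queries.

**Step 2: Count the possible outcomes.** Call a tuple of $k$ cells, one per segment, *admissible* if some $\theta\in\Theta$ labels all the $a_i$ with $0$, labels all the $b_i$ with $1$, and has a zero of $F_\theta$ in each of these cells.

For such a $\theta$, the function $F_\theta$ is analytic and not identically zero on each segment. It thus has finitely many zeros there. By (F1), the tuples of zeros form a tame set of dimension at most $W$. These sets form a tame family indexed by $\eta$. By (F3), there are at most $Cn^W$ admissible tuples.

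**Step 3: Weight the search.** Suppose that cells have been found on the first $i-1$ segments, and let $A_{i-1}$ be the number of their admissible completions. The served model shows that $A_{i-1}\ge1$. Let $A(j)$ count the completions that use cell $j$ on segment $i$, and put
$$w_j=\frac{A(j)}{2A_{i-1}}+\frac1{2n}.$$

These weights sum to one. By [27], there is an ordered binary tree whose leaves are the $n$ cells, with cell $j$ at depth at most $\log_2(1/w_j)+2$. Descend this tree. At each node, query the split point and keep the part whose endpoints have different labels.

Segment $i$ costs at most $\log_2(A_{i-1}/A_i)+3$ queries. The sum telescopes to at most $\log_2(Cn^W)+3k$. Substituting the value of $n$ proves the theorem. ∎

*Proof of Corollary 1.*

1. By (F4), the decision regions in $\mathcal X$, over all $(\theta,\eta)$, form a VC class. With positive probability, a large enough uniform sample contains $k$ points of every region of volume at least $p$. Almost every such sample also satisfies Theorem 2.
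2. For almost every $g$, the part of degree $N$ is nonzero, and $N$ is odd. So there is an open ball on which $\eta g>\sup_\theta|f_\theta|$, and another on which $\eta g<-\sup_\theta|f_\theta|$. Take $k$ generic points in each.
3. Step 1 uses only the labels of these endpoints.
4. Run the audit with $\epsilon=1/m$, so that $E$ has probability at most $1/m$ under both densities. By (F4), the sets $\{|F_\theta|\le t\}$ form a VC class. By the relative deviation bound [28, Section 5.1], with probability at least $1-1/m$, every set of this class with probability at most $1/m$ contains $O(\log m)$ individuals. Query all the individuals on which the version space disagrees. They all lie in $E$. ∎

### E. Proof of Theorem 3

Let $A=2dBLMR/(\epsilon\eta)$. For a large absolute constant $C_1$ and a small absolute constant $c_1$, set
$$\rho=c_1\eta(\epsilon/B)^2,\qquad \ell=\lceil e^{C_1/\tau}d\log^2A\rceil,\qquad r=2^{-\ell},\qquad\omega=2\pi L/r.$$
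Then $2Lr\le\rho\le\eta/4$. Cut $\mathcal X$ into equal cubes of side $\lambda\in[\eta/(8L),\eta/(4L)]$.

**Step 1: Propagate smallness.** Let $u=f_{\theta'}-f_\theta$ satisfy $|u(x^*)|\ge\rho$ for some $x^*\in\mathcal X$. We claim that $|u|>5r$ on at least half of each cube.

Suppose not. Then $\{|u|\le5r\}$ has volume at least $\lambda^d/2$. By polar coordinates, some segment from $x^*$ to the boundary of $\mathcal X$ meets this set in a fraction at least $\lambda^d/(2d)$ of its length. Parametrize the segment by $[0,1]$. For $Z\subset[0,1]$, write $\delta(Z)=\log_2(4M/\sup_Z|u|)$.

Kovrijkine's lemma [29, Lemma 1], after rescaling, states that for an interval $I$ of length at most $\tau/5$ and a measurable $Z\subset I$,
$$\delta(Z)\le\delta(I)\,\big(1+\log_2(C_0|I|/|Z|)\big),\tag{6}$$
where $C_0$ is absolute.

Cut $[0,1]$ into $\lceil10/\tau\rceil$ equal intervals. Starting from $x^*$, apply (6) to the unions of two consecutive intervals. This gives $\delta(I)\le e^{O(1/\tau)}\log_2(4M/\rho)$ for each of them. Apply (6) once more, in the interval where $\{|u|\le5r\}$ is densest. We obtain
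$$\ell-1\le e^{O(1/\tau)}\log(4M/\rho)\,\log(4d/\lambda^d)\le e^{O(1/\tau)}\,d\log^2A.$$
This is false when $C_1$ is large, which proves the claim.

**Step 2: Choose test points.** Take an $(r/L)$-net of $\Theta$ with at most $(3RL/r)^W$ elements. In each cube, draw $m=\lceil2W\log_2(3RL/r)\rceil+1=O(W\ell)$ uniform points. By Step 1 and a union bound, some choice has the following property. Any two scores of the net that differ by at least $\rho$ somewhere on $\mathcal X$ differ by more than $5r$ at one of the $m$ points. Fix such a choice in each cube.

**Step 3: Read the scores.** Let $x\in\mathcal X$ and $y\in[-\eta,\eta]$. The auditor can move $x_1$ by at most $r/L$, staying in $\mathcal X$, so that the ripple equals $y$. The answer then implies either $f_\theta(x)>y-r$ or $f_\theta(x)\le y+r$, and the same holds for every consistent model.

Bisect $[x^-,x^+]$ for $\ell$ steps at level $y=0$. This gives a point where $|f_\theta|\le2Lr\le\eta/4$. On a cube containing this point, $|f_\theta|\le\eta/2$.

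At each test point of that cube, run $\ell$ steps of binary search on $y\in[-\eta,\eta]$. The final interval has length at most $r$. Both of its ends have been queried, because $|f_\theta|\le\eta/2$. Every consistent score is therefore within $3r$ of $f_\theta$ at all the test points.

After rounding both weight vectors to the net, the difference at the test points is at most $5r$. Step 2 gives $\max_{\mathcal X}|f_{\theta'}-f_\theta|\le\rho+2r\le2\rho$.

**Step 4: Conclude.** All disagreements lie in $E=\{|f_\theta-\psi|\le2\rho\}$. Over one period in $x_1$, the score varies by at most $r\le\rho$. The ripple stays within $3\rho$ of a given value for a fraction $O(\sqrt{\rho/\eta})$ of the period. Hence $\operatorname{vol}(E)=O(\sqrt{\rho/\eta})$, and (1) gives the tolerance when $c_1$ is small. The audit makes $(m+1)\ell=O(W\ell^2)$ queries. ∎

### F. Proof of Theorem 4

**Part 1.** Choose $2(s+1)$ biases whose parities are $\nu/(2(s+1))$ apart. Labels are monotone in the bias, so $s$ fixed queries produce at most $s+1$ answer patterns. At least half of these models therefore share their pattern with another one. Average over the models and over the randomness of the audit.

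**Part 2.** Put $y=e^{2x_1}$. By partial fractions, the functions $1$ and $\tanh(x_1+j)$, for $j\in\{-1,0,1\}$, span all the functions
$$\frac{P(y)}{\prod_j(1+e^{2j}y)},\qquad\deg P\le3.$$
Scaling the output layer brings the weights into $[-1,1]$ without changing the decisions.

Serve $h=\mathbf 1[x_1>\frac12]$, which is given by $P=y-e$. For $\frac12<\alpha<\beta$, the choice $P=(y-e)(y-e^{2\alpha})(y-e^{2\beta})$ differs from $h$ exactly where $x_1\in[\alpha,\beta]$.

Let $P_1$ and $P_0$ be uniform on the halves $x_1\ge\frac12$ and $x_1\le\frac12$. The first coordinates of the queries leave an open gap of $P_1$-mass at least $1/(s+1)$ in $(\frac12,1)$. Let $[\alpha,\beta]$ exhaust this gap.

**Part 3.** Let $P_1$ and $P_0$ be uniform on the halves $x_2\le\frac12$ and $x_2\ge\frac12$. The second coordinates of the queries miss an interval $(\alpha,\beta)\subset(0,\frac12)$ of length $w=1/(2(s+1))$.

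*ReLU networks.* Serve $f=(x_1)_+-\frac12$. The platform subtracts the tent
$$T(x_2)=(x_2-\alpha)_+-2\big(x_2-\tfrac{\alpha+\beta}2\big)_++(x_2-\beta)_+,$$
which vanishes at all the queries. Along $x_1$, the function $f-\psi$ is $2$-Lipschitz and goes from at most $-\frac38$ to at least $\frac38$. Since $T\le\frac14$, decisions flip from $1$ to $0$ on a length of at least $T(x_2)/2$. The density of $P_1$ is $2$, so the parity moves by at least $\int T=w^2/4$.

*Trees.* Serve the score $+1$ on $x_1>\frac12$ and $-1$ elsewhere. Two more splits set the score to $-1$ on a slab that exhausts $x_2\in(\alpha,\beta)$. In the limit, the parity moves by $w$.

*Unbounded tanh networks.* Serve $\tanh(x_1-\frac12)$, which accepts every input of $\mathcal X$ with $x_1\ge\frac34$. For $[\alpha',\beta']\subset(\alpha,\beta)$, subtract the positive function
$$\tanh(\Lambda(x_2-\alpha'))-\tanh(\Lambda(x_2-\beta')).$$
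As $\Lambda\to\infty$, it tends to $0$ at the queries and to $2$ on $(\alpha',\beta')$. The answers are unchanged for large $\Lambda$, and the diameter is at least $w/2$.

**Part 4.** Write $x=(x',x_d)$ and $l_\theta(x')=\theta_d+\sum_{i<d}\theta_ix_i$. Take $f_\theta=x_d-\frac12-l_\theta$, and consider only the weights with $|\theta_i|\le1/(8d)$. Let $P_1$ and $P_0$ have densities $2x_d$ and $2(1-x_d)$.

For small $\eta$, the implicit function theorem shows that the boundary is a graph $x_d=y(x',\theta,\eta)$, with $y$ analytic. Then
$$\mu(h_\theta)=\int2y(1-y)\,dx'.$$
At $\eta=0$, this equals $\frac12-2\int l_\theta^2$, which has a negative definite Hessian. So $\mu$ remains strongly concave in $\theta$ for small $\eta$.

The weights consistent with a list of answers form a convex set. If this set contains $\theta$ and $\theta'$, it contains their midpoint, so its $\mu$-diameter is at least $c|\theta-\theta'|^2$ for some $c>0$. Tolerance $\epsilon$ thus forces each such set to have volume $O(\epsilon^{d/2})$. An audit with $s$ queries covers the cube of weights with at most $2^s$ of these sets. Hence $s\ge\frac d2\log_2(1/\epsilon)-O(1)$. ∎
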